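\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ba}{\bm a}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathcal R}
\newcommand{\kl}{\operatorname{kl}}

\title{The Price of Obliviousness in Common-Reward Multi-Player Bandits: Clock-Free Global Rates, the Exact Regret Frontier, and Simulation of Centralized Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what can be learned in the \emph{oblivious common-reward multi-player multi-armed bandit} (OC-MPMAB). Each player sees only its own arm and a shared reward, and knows nothing about the other players, including whether there are any. Independent gradient bandits fall into coordination traps in this model, and global guarantees have been known only for special reward tables. We obtain three results. First, traps can always be avoided. We give a single-player rule whose independent copies have regret $\widetilde O(M\sqrt T+s)$ against the best of the $M$ joint actions on \emph{every} table, even when the players start with unknown delays of up to $s$ rounds. The rule stores one arm, three real numbers, and a counter. Second, we identify all optimal worst-case guarantees up to a universal constant: they are the curves $M\mapsto\min\{T,B+MT/B\}$. Hence $\sqrt T$ regret necessarily costs $M\sqrt T$, against $\sqrt{MT}$ for a centralized learner. On fixed instances, players who start together can achieve every rate $\omega(\log T)$, but not $O(\log T)$. Third, such players can simulate deterministic centralized learners, which gives regret polynomial in the number of players for interactions of bounded order.
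\end{abstract}

\section{Introduction}

A learner facing $M$ arms has worst-case regret $\Theta(\sqrt{MT})$ over $T\ge M$ rounds, and logarithmic regret on each fixed instance \cite{lai,moss,book}. A team that shares a reward can reach the same rates if its members start together and agree in advance on a list of the joint actions. Each member then runs the same deterministic algorithm and plays its own coordinate \cite{chang}.

Separately deployed components of a modular system have no such agreement. Li, Lai, and Wang \cite{source} introduced the OC-MPMAB to ask what a shared reward alone makes possible. They analyzed independent gradient bandits and proved stationarity on every table, convergence to suboptimal traps on some tables, and logarithmic regret on tables with uniform certificates. These results concern one algorithm. They leave open whether traps are a limit of the available information, and what the best guarantee for oblivious players is.

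There are two obstacles. To leave a trap, all players may have to experiment at the same moment and then stop at the same moment, without messages and possibly without a common clock. In addition, a player cannot tell how much experimentation is enough, because it does not know the size of the joint action space. We show that the first obstacle can be overcome at almost no cost, and we compute the cost of the second.

Our results are the following.
\begin{itemize}
\item \textbf{Global optimality on every table.} For each $\beta\in[1/2,1]$, independent copies of one aspiration rule have regret $\widetilde O(T^\beta+MT^{1-\beta}+s)$, where $s$ bounds the starting delays (Theorem~\ref{thm:main}). The rule uses no identities or shared randomness, and it does not know $M$, $T$, $s$, or the number of players. To our knowledge, this is the first sublinear regret bound for oblivious players that holds on all tables.

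\item \textbf{The exact price of obliviousness.} A rule whose worst-case regret on two-armed bandits is $B$ has worst-case regret $\Omega(\min\{T,B+MT/B\})$ on tables of size $M$ (Theorem~\ref{thm:lower}). With a common clock, the bound $B+MT/B$ is attained for all $M$ at once (Theorem~\ref{thm:replay}). The same two theorems show that every rate $\omega(\log T)$ is achievable on all instances and that $O(\log T)$ is not.

\item \textbf{Structured tables.} With a common clock, oblivious players can run a deterministic centralized learner on a padded copy of the game, at the cost of squaring the constant in its $\sqrt T$ bound (Theorem~\ref{thm:sim}). For interactions of bounded order, this removes the exponential dependence on the number of players.
\end{itemize}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. Intervals of rounds contain only integers. The function $\kl(p,q)$ is the relative entropy between Bernoulli laws, $\log$ is the natural logarithm, and $\widetilde O$ hides powers of $\log T$. A variable with subscripts $i,t$ is the value used by player $i$ in round $t$, before the reward of that round arrives.

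\section{OC-MPMAB Model}

\subsection{System Model}

An instance $\nu$ has players $i\in[N]$ with finite arm sets $\A_i$ of size $K_i$. Each joint action $\ba\in\A=\A_1\times\dots\times\A_N$ has a reward distribution $\nu(\ba)$ on $[0,1]$ with mean $r(\ba)$. We put
\[
M=|\A|=\prod_iK_i,\qquad K_{\max}=\max_iK_i,\qquad J^\star=\max_{\ba\in\A}r(\ba).
\]
In round $t$ the chosen arms form a joint action $\ba_t$. All players receive the same reward $R_t$, whose law given $\ba_t$ and the past is $\nu(\ba_t)$. The regret is
\[
\RR_\nu(T)=\E\sum_{t=1}^T\bigl(J^\star-r(\ba_t)\bigr)=\E\sum_{t=1}^T(J^\star-R_t).
\]

An \emph{oblivious rule} is an ordinary single-player bandit algorithm. It chooses the next arm from the player's own arm set, its own past arms and rewards, and private randomness. Every player runs an independent copy of the same rule.

Players who are unaware of each other need not start together. We therefore give player $i$ a deterministic delay $s_i\in\{0,\dots,s\}$. It is switched on in round $s_i+1$. Before then it observes nothing, and its arm is set by an arbitrary nonanticipating mechanism. A player counts only its own rounds and knows neither $s_i$ nor $s$. The case $s=0$ is the model of \cite{source}, and we then say that the players have a \emph{common clock}.

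\subsection{Aspiration Rule for Each Player}

Fix $\beta\in[1/2,1]$. A player divides its own time into eras $n=1,2,\dots$. Era $n$ consists of $4n$ blocks, numbered $k=0,\dots,4n-1$, each of $L_n$ rounds. The parameters are
\begin{equation}\label{eq:parameters}
L_n=2^n,\qquad \theta_n=4\sqrt n\,L_n^{\beta-1},\qquad h_n=\theta_nL_n,\qquad \varepsilon_{n,k}=(7/8)^{k-n}.
\end{equation}
The player stores a current arm, initially uniform, together with a \emph{credit} $c$ and a reward average $m$, both initially zero. It also stores the peak $\bar m$, which is the largest value of $m$ used so far in the current block, including the current round.

In a round of block $k$ of era $n$, the player sets its \emph{aspiration} to
\begin{equation}\label{eq:aspiration}
\lambda=
\begin{cases}
m+\varepsilon_{n,k}, & \text{if } m\ge\bar m-5\theta_n \quad(\text{the player is \emph{ambitious}}),\\
m-\theta_n, & \text{otherwise}\quad(\text{the player is \emph{cautious}}).
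\end{cases}
\end{equation}
It plays its current arm, observes the reward $R$, and updates with $h=h_n$:
\begin{equation}\label{eq:credit}
\begin{cases}
\text{keep the arm and set } c\leftarrow\min\{h,\,c+R-\lambda\}, & \text{if } c+R-\lambda\ge0,\\
\text{redraw the arm uniformly and set } c\leftarrow0, & \text{otherwise.}
\end{cases}
\end{equation}
Finally it sets $m\leftarrow m+(R-m)/L_n$.

Thus a player keeps its arm while its surplus over the aspiration lasts. It aims somewhat above what it has been receiving, unless doing so has recently lowered its average.

\section{Joint Exploration from Independent Updates}

Players with different delays have different credits and aspirations, so they often redraw at different times. However, every credit is driven by the same reward. A sustained shortfall therefore exhausts all of them and makes the players redraw \emph{simultaneously}. Each simultaneous redraw samples a uniform joint action, wherever the players were trapped before.

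To bound the chance that an optimal sample is then kept, we use a classical fact about random walks; see \cite[Ch.~XII]{feller} for the time-reversal argument.

\begin{lemma}\label{lem:walk}
Let $Y_1,Y_2,\dots$ be i.i.d.\ in $[0,1]$ with mean $\mu$. For $x\in(0,1]$, let $S_j=\sum_{l\le j}(Y_l-\mu+x)$. Then, for every $h\ge0$,
\[
\Pr\{S_j\ge0\text{ for all }j\}\ge x,
\qquad
\Pr\{S_j<-h\text{ for some }j\}\le e^{-8xh}.
\]
\end{lemma}

\begin{proof}
If $x\ge\mu$, the increments are nonnegative and there is nothing to prove. Otherwise they are at most $1$, so $S_n$ is at most the number of $j\in[n]$ with $S_j>\max_{0\le l<j}S_l$. Reversing the first $j$ increments shows that this event has probability $q_j=\Pr\{S_1,\dots,S_j>0\}$. Hence $nx\le q_1+\dots+q_n$ for all $n$. Since $q_j$ is nonincreasing, $\lim_jq_j\ge x$. For the second claim, Hoeffding's lemma shows that $e^{-8xS_j}$ is a supermartingale, and Ville's inequality applies.
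\end{proof}

Call round $t$ \emph{$x$-feasible} if $\max_i\lambda_{i,t}\le J^\star-x$. The next result says that the team meets its lowest aspiration over any feasible stretch, up to a loss that grows only logarithmically with the length.

\begin{proposition}[Bounded shortfall]\label{prop:shortfall}
Let $I$ be a deterministic interval of at most $H$ rounds. Suppose that throughout $I$ all players have credits in $[0,h]$ and apply \eqref{eq:credit} with the same $h$, using arbitrary aspirations determined by the past. Let $x\in(0,1]$ satisfy $He^{-8xh}\le x/2$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every interval $I'\subseteq I$ of $x$-feasible rounds satisfies
\[
\sum_{t\in I'}\Bigl(\min_i\lambda_{i,t}-R_t\Bigr)\le h+1+\frac{2M}{x}\log\frac H\delta .
\]
\end{proposition}

\begin{proof}[Proof sketch]
Unless all players redraw, the shortfall of a round is paid out of the largest credit. The total shortfall is therefore at most $h$ plus the number of simultaneous redraws. By Lemma~\ref{lem:walk}, each of these has probability at least $x/(2M)$ of producing an optimal joint action that nobody abandons while the rounds remain feasible. Appendix~\ref{app:shortfall} gives the full argument.
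\end{proof}

\section{Clock-Free Global Rate}

Proposition~\ref{prop:shortfall} needs aspirations below the unknown value $J^\star$. The schedule \eqref{eq:aspiration} raises them toward that value without requiring the players to agree on the time.

\begin{theorem}[Global rate on every table]\label{thm:main}
There is a universal constant $C$ with the following property. If all players run the aspiration rule with the same $\beta\in[1/2,1]$, then for every instance, all delays $s_i\le s$, and every $T\ge2$,
\[
\RR_\nu(T)\le C\bigl(T^\beta+MT^{1-\beta}+s\bigr)\log^{7/2}T .
\]
In particular, $\beta=1/2$ gives $\RR_\nu(T)=\widetilde O(M\sqrt T+s)$.
\end{theorem}

\begin{proof}[Proof sketch]
We follow the gap $D_t=J^\star-\min_im_{i,t}$ through an era. Let $\zeta=\theta+nM/(\theta L)+s/L$.

No block raises the gap by more than $O(\zeta)$. Once the averages have dropped by $5\theta$, everyone is cautious and the rounds are $(\theta/2)$-feasible, so Proposition~\ref{prop:shortfall} stops the decline.

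Now take a block whose bonus $\varepsilon$ is at least $20\zeta$ and less than half the gap. Its rounds are $(\varepsilon/2)$-feasible, even while only some players have entered it. By Proposition~\ref{prop:shortfall}, the averages never drop enough to make anyone cautious. Early players thus stay ambitious until the late ones join them, and the gap then falls by almost $\varepsilon$.

Since the bonuses decrease geometrically, each era ends with gap $O(n\zeta)$, and the next era preserves this order. Appendix~\ref{app:main} gives the full argument.
\end{proof}

The theorem covers tables with ties, plateaus, deterministic rewards, and traps of any depth. This includes the block trap of \cite{source}, on which gradient bandits with small diminishing stepsizes fail with constant probability. The term $s$ is unavoidable for $s\le T$, because a player who is not yet switched on may hold an arm that forces zero reward. The next section shows that the other two terms are also optimal up to logarithmic factors.

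\section{Exact Regret Frontier}

Throughout this section the players have a common clock. For a given rule, let $W_T(M)$ be the supremum of $\RR_\nu(T)$ over all instances with at most $M$ joint actions.

\subsection{Why Obliviousness Has a Price}

A player cannot distinguish being alone from having a partner whose arm has not yet mattered. The exploration that it performs in the first case must therefore cover all of the partner's arms in the second.

\begin{lemma}[Hidden player]\label{lem:hidden}
Let $\nu$ be a Bernoulli instance, let $\ba$ have gap $\Delta=J^\star-r(\ba)>0$, and let $0<\epsilon<1-J^\star$. For $b\in[K]$, form the Bernoulli instance $\nu_b$ by adding a player with $K$ arms whose choice has no effect, except that $(\ba,b)$ has mean $J^\star+\epsilon$. For every rule and every $T$, some $b\in[K]$ satisfies
\[
\RR_\nu(T)+\RR_{\nu_b}(T)\ge\frac{T\min\{\Delta,\epsilon\}}4
\exp\left(-\frac{\RR_\nu(T)\,\kl(r(\ba),J^\star+\epsilon)}{K\Delta}\right).
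\]
\end{lemma}

\begin{proof}
Let $\nu_0$ be the enlarged instance without the exception. The arms of the original players have the same law under $\nu$ and $\nu_0$, so $\RR_{\nu_0}(T)=\RR_\nu(T)$. Let $T_b$ count the plays of $(\ba,b)$. Then $\sum_b\E_{\nu_0}T_b\le\RR_\nu(T)/\Delta$, so some $b$ has $\E_{\nu_0}T_b\le\RR_\nu(T)/(K\Delta)$.

Together, the players form one bandit policy on $\A\times[K]$. By the chain rule \cite[Lemma~15.1]{book}, the relative entropy between the laws of its history under $\nu_0$ and $\nu_b$ is $\mathrm{KL}=\E_{\nu_0}[T_b]\,\kl(r(\ba),J^\star+\epsilon)$. The Bretagnolle--Huber inequality \cite[Theorem~14.2]{book} gives
\[
\Pr\nolimits_{\nu_0}\{T_b>T/2\}+\Pr\nolimits_{\nu_b}\{T_b\le T/2\}\ge\tfrac12e^{-\mathrm{KL}}.
\]
The first event costs at least $\Delta T/2$ under $\nu_0$, and the second costs at least $\epsilon T/2$ under $\nu_b$.
\end{proof}

\begin{theorem}[Price of obliviousness]\label{thm:lower}
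Every oblivious rule has the following two properties.
\begin{enumerate}
\item[(i)] Let $T\ge1$ and $B=W_T(2)$. For every $M\ge2$,
\[
W_T(M)\ge\frac1{800}\min\Bigl\{T,\;B+\frac{MT}B\Bigr\}.
\]
\item[(ii)] Suppose that $\liminf_T\RR_\nu(T)/\log T<\infty$ for one Bernoulli instance $\nu$ with nonconstant $r$ and $J^\star<1$. Then for every $\gamma<1$ there is an instance $\nu'$ with $\RR_{\nu'}(T)\ge T^\gamma$ for infinitely many $T$.
\end{enumerate}
\end{theorem}

Both parts follow from Lemma~\ref{lem:hidden}; see Appendix~\ref{app:lower}. The proof uses only that adding a player leaves the strategies of the others unchanged. It therefore remains valid if the players have distinct identities, share randomness, and know $T$. When $K$ is a power of two, the hidden player can be replaced by $\log_2K$ players with two arms each.

Part (ii) puts the logarithmic rates of \cite{source} in context. Any oblivious rule that achieves such a rate on a single instance of this kind has regret exponents arbitrarily close to one on other instances.

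\subsection{A Matching Rule}

With a common clock, the players can refer to a joint action without knowing what it is, by naming the round in which they first tried it. Fix a nondecreasing sequence of positive integers $B_t$. The \emph{replay rule} keeps a list of \emph{slots} and acts as follows in round $t$.
\begin{itemize}
\item If fewer than $B_t$ slots exist, the player opens a new slot, stores a uniformly random arm in it, and plays that arm.
\item Otherwise it selects the slot with the largest average reward, breaking ties by slot number, and plays the arm stored there.
\end{itemize}
All players see the same rewards, so they always select the same slot. The team therefore runs the greedy algorithm on a random sample of joint actions, as in \cite{bayati}.

\begin{theorem}[Replay rule]\label{thm:replay}
On every instance, the replay rule satisfies
\begin{equation}\label{eq:replay1}
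\RR_\nu(T)\le B_T+\sum_{t=1}^T\frac M{B_t+1}.
\end{equation}
If $r$ is nonconstant and $\Delta$ is its smallest positive gap, then also
\begin{equation}\label{eq:replay2}
\RR_\nu(T)\le\Bigl(1+\frac2\Delta\Bigr)B_T+\sum_{t=1}^T\exp\Bigl(-\frac{\Delta B_t}{2M}\Bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:replay}. For example, $B_t=\lceil\sqrt t\,\rceil$ gives $\RR_\nu(T)\le(2M+1)\sqrt T+1$ for all $T$.

\begin{corollary}[Achievable guarantees]\label{cor:frontier}
\leavevmode
\begin{enumerate}
\item[(i)] For every $B\ge1$, some oblivious rule has $W_T(M)\le\min\{T,B+MT/B\}$ for all $M$ and $T$. Conversely, for every rule and every $T$, one of these curves is at most $800\,W_T(M)$ for all $M\ge2$.
\item[(ii)] If $\varphi(T)/\log T\to\infty$, some oblivious rule has regret $O(\varphi(T))$ on every instance. No oblivious rule has regret $O(\log T)$ on every instance.
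\end{enumerate}
\end{corollary}

\begin{proof}
For (i), use \eqref{eq:replay1} with $B_t=\lfloor B\rfloor$. The converse is Theorem~\ref{thm:lower}(i) with the curve $B=\max\{1,W_T(2)\}$, because all curves with $B\le1$ equal $T$. For (ii), take $B_t=\max\{1,\lceil\inf_{u\ge t}\varphi(u)\rceil\}$. Then $B_t/\log t\to\infty$, so the sum in \eqref{eq:replay2} is bounded. The last claim follows from Theorem~\ref{thm:lower}(ii).
\end{proof}

Curves with $B<\sqrt T$ are no better than the curve $B=\sqrt T$. Hence Theorem~\ref{thm:main} attains the whole frontier without a common clock, up to logarithmic factors and the necessary term $s$.

The corollary also locates the source of the price. Players who are told the single number $M$ can take $B=\sqrt{MT}$ and obtain regret $2\sqrt{MT}$, the centralized order. Without that number, regret $O(\sqrt T)$ on two-armed bandits forces regret $\Omega(\min\{T,M\sqrt T\})$ on tables of size $M$.

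\subsection{Explicit Structured Classes}

The size $M$ is exponential in $N$, and on arbitrary tables even a centralized learner must pay for this. On structured tables a centralized learner does better. We now transfer such guarantees to oblivious players.

A \emph{lift} of $\nu$ to size $(N',K')$ is an instance with $N'$ players and $K'$ arms each, whose reward law at $y\in[K']^{N'}$ is
\[
\nu\bigl(f_1(y_{\sigma(1)}),\dots,f_N(y_{\sigma(N)})\bigr).
\]
Here $\sigma:[N]\to[N']$ is injective and each $f_i:[K']\to\A_i$ is onto. A lift only adds irrelevant players and duplicates arms, so it preserves $J^\star$.

\begin{theorem}[Simulation of centralized learners]\label{thm:sim}
Fix $T\ge2$. For all powers of two $N',K'\le T$, let $\mathcal L_{N',K'}$ be a deterministic bandit algorithm with action set $[K']^{N'}$. There is one oblivious rule with the following property. Let $\nu$ be an instance, and suppose that some such pair with $N'\ge N^2$ and $K'\ge K_{\max}$ satisfies
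\begin{equation}\label{eq:good}
\Pr\Bigl\{\sum_{t=1}^u(J^\star-R_t)\le G\sqrt u\ \text{ for all }u\le T\Bigr\}\ge\frac12
\end{equation}
when $\mathcal L_{N',K'}$ is run on any lift of $\nu$ to size $(N',K')$. Then
\[
\RR_\nu(T)\le\bigl(G^2/4+O(\log^3T)\bigr)\sqrt T .
\]
The rule does not know $N$, $K_{\max}$, or $G$, and the implied constant is universal.
\end{theorem}

\begin{corollary}[Interactions of bounded order]\label{cor:order}
Fix $q\ge1$ and $T\ge2$. There is an oblivious rule such that
\[
\RR_\nu(T)=O\bigl((4N^2K_{\max})^{2q}\sqrt T\log^3T\bigr)
\]
whenever $r$ is a sum of terms that each depend on the arms of at most $q$ players.
\end{corollary}

Both proofs are in Appendix~\ref{app:sim}. The corollary allows arbitrary interaction patterns, including ones with traps. It is a statistical guarantee, and we do not claim that its rule is computationally efficient.

\section{Related Work}

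\textbf{Cooperative and multi-player bandits.} The model and the trap obstruction are due to Li, Lai, and Wang \cite{source}. Learning a joint action from a global reward is studied in \cite{xu,chang}, and recently in \cite{feng,nguyen}. These algorithms rely on a known joint action space and a common clock. The use of a shared reward to keep deterministic computations aligned, on which Theorems~\ref{thm:replay} and~\ref{thm:sim} rest, appears in \cite{chang}. Unknown numbers of players and late arrivals have been treated in the collision model \cite{rosenski,boursier}, where the form of the interaction is known in advance.

\textbf{Aspiration learning.} Keeping an action while payoffs meet a moving average is a classical idea \cite{karandikar,chasparis}. Completely uncoupled rules can also select efficient outcomes \cite{marden}. These works establish long-run stochastic stability, whereas Theorem~\ref{thm:main} bounds finite-time regret under noisy rewards. Our credit is a capped form of the recursion of Lindley and Page \cite{lindley,page}, and replacing an unsatisfactory arm by a fresh one is standard in infinite-armed bandits \cite{berry}. The new ingredient is Proposition~\ref{prop:shortfall}, which shows that unsynchronized copies of this recursion explore jointly. Babichenko \cite{babichenko} showed that knowing the number of players matters for completely uncoupled convergence to equilibrium.

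\textbf{Many-armed bandits and model selection.} For one learner facing an unknown fraction of optimal arms, Zhu and Nowak \cite{zhu}, following Hadiji \cite{hadiji}, found a trade-off of the same shape as our frontier, up to logarithmic factors. Related limits on adaptation appear in \cite{deheide,ji}. Lemma~\ref{lem:hidden} shows that obliviousness forces this trade-off even on a player with two arms, and the slots give a reduction in the other direction. Greedy play on a random sample, and its analysis through the chance that a running average never crosses a level, are due to Bayati et al.\ \cite{bayati}; see also \cite{jedor}. The squared constant in Theorem~\ref{thm:sim} is the familiar cost of bandit model selection \cite{corral,pacchiano}.

\section{Conclusion}

Coordination traps are not a limit of the information available in the OC-MPMAB. One simple rule competes with the best joint action on every table, even when its copies start at different times. The real cost of obliviousness is ignorance of the size of the game. It leads to the frontier $\min\{T,B+MT/B\}$ and rules out logarithmic regret on all instances.

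All of our upper bounds assume that the players run the same rule and observe the same reward. We do not know whether the logarithmic factors in Theorem~\ref{thm:main} are necessary, or whether the nearly logarithmic rates and the simulation theorem hold without a common clock.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:shortfall}}\label{app:shortfall}

\begin{proof}
Call a round a \emph{joint redraw} if every player redraws at its end. Write $c_t=\max_ic_{i,t}$ and $\lambda_t=\min_i\lambda_{i,t}$.

\emph{Step 1: the shortfall is controlled by joint redraws.}
If player $i$ keeps its arm in round $t$, then
\[
0\le c_{i,t+1}\le c_{i,t}+R_t-\lambda_{i,t}\le c_t+R_t-\lambda_t .
\]
Players who redraw have new credit zero. Hence $c_{t+1}\le c_t+R_t-\lambda_t$ whenever at least one player keeps its arm. In an $x$-feasible joint redraw we have $\lambda_t\le1$, so $c_{t+1}=0\le c_t+R_t-\lambda_t+1$. Summing over $I'$ gives
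\begin{equation}\label{eq:accounting}
\sum_{t\in I'}(\lambda_t-R_t)\le h+\#\{\text{joint redraws in }I'\}.
\end{equation}

\emph{Step 2: a joint redraw may be the last one.}
Condition on the history up to a joint redraw in a round $\tau\in I$, excluding the new arms. The new joint action is uniform on $\A$, so it is optimal with probability at least $1/M$. In that case, generate its rewards from a fresh i.i.d.\ sequence $Y_1,Y_2,\dots$ for as long as nobody redraws. Define $S_j$ as in Lemma~\ref{lem:walk}, with $\mu=J^\star$. By that lemma and a union bound over $l$, the event
\[
S_j\ge0\quad\text{and}\quad S_j-S_l\ge-h\qquad\text{for all }1\le l\le j\le H
\]
has probability at least $x-He^{-8xh}\ge x/2$.

Suppose that this event holds and that rounds $\tau+1,\dots,\tau+j$ lie in $I$ and are $x$-feasible. If nobody redraws in the first $j-1$ of them, then $R_{\tau+l}-\lambda_{i,\tau+l}\ge S_l-S_{l-1}$ for all $l\le j$. Unrolling \eqref{eq:credit} from credit zero gives, for every player $i$,
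\[
c_{i,\tau+j}+R_{\tau+j}-\lambda_{i,\tau+j}\ge\min\Bigl\{S_j,\;h+\min_{1\le l<j}(S_j-S_l)\Bigr\}\ge0 .
\]
So nobody redraws in round $\tau+j$ either. Thus, with conditional probability at least $x/(2M)$, there is no further redraw before the first round that is not $x$-feasible or lies outside $I$.

\emph{Step 3: counting.}
Fix $u\in I$, and consider the longest interval of $x$-feasible rounds in $I$ that starts at $u$. By Step~2, it contains more than $d$ joint redraws with probability at most $(1-x/(2M))^d$. Take $d=\lceil(2M/x)\log(H/\delta)\rceil$, apply a union bound over $u$, and use \eqref{eq:accounting}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $t_1=1$ and $t_{n+1}=t_n+4nL_n$, so that player $i$ begins era $n$ in round $t_n+s_i$. Define
\[
\zeta_n=\theta_n+\frac{nM}{\theta_nL_n}+\frac s{L_n}.
\]
Comparing the three terms separately gives $\zeta_{n-1}\le2\zeta_n$. Call era $n$ \emph{regular} if $\zeta_n\le1/2$.

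In Steps 1--5 we fix a regular era and drop the index $n$ from $L,\theta,h,\zeta$, and $\varepsilon_{n,k}$. Put $H=4nL$ and $u_k=t_n+kL$ for $0\le k\le4n$. From \eqref{eq:parameters},
\[
\theta^2L\ge16n,\qquad \theta\ge4\cdot2^{-n/2}\ge2/L,\qquad H\le8^n.
\]

\emph{Step 1: the averages.}
Regularity implies $n\ge2$ and $s\le L/2$, and $L/2$ is less than the length of era $n-1$. Hence every player is in era $n-1$ or era $n$ during $[t_n,t_n+s)$, and all players are in era $n$ during $I=[t_n+s,t_{n+1})$. Let
\[
m_t=\min_im_{i,t},\qquad D_t=J^\star-m_t .
\]
In each round of $[t_n,t_n+s)$, the value $m_t$ changes by at most $2/L$. In each round $t\in I$, all players apply the same increasing affine map to their averages, so
\begin{equation}\label{eq:average}
m_{t+1}-m_t=\frac{R_t-m_t}L,
\qquad
m_{i,t+1}-m_{t+1}=\Bigl(1-\frac1L\Bigr)(m_{i,t}-m_t).
\end{equation}
All averages lie in $[0,1]$. It follows that
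\begin{equation}\label{eq:close}
0\le m_{i,t}-m_t\le e^{1/2-n}\le\theta\qquad\text{for }u_n\le t\le t_{n+1}.
\end{equation}

\emph{Step 2: a good event.}
Let $\mathcal X$ consist of $\theta/2$ and all values $\varepsilon_k/2$ with $n\le k<4n$ and $\varepsilon_k\ge\theta$. Let $E_n$ be the event that
\begin{enumerate}
\item[(a)] $m_{i,t}\le J^\star+\theta/2$ for every player $i$ and every $t\in I$;
\item[(b)] the conclusion of Proposition~\ref{prop:shortfall} holds on $I$, with $\delta=1/H$, for every $x\in\mathcal X$.
\end{enumerate}
We claim that $\Pr(E_n^c)\le2/L$.

For (a), write $m_{i,t}=\sum_{\tau<t}w_\tau R_\tau$. The weights are deterministic and nonnegative, sum to at most one, and depend on $i$ only through $s_i$. Every completed era multiplies earlier weights by at most $1/2$. A round of era $j<n$ therefore has weight at most $2^{-j}2^{-(n-1-j)}=2/L$, and a round of era $n$ has weight at most $1/L$. Thus $\sum w_\tau^2\le2/L$. Moreover,
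\[
m_{i,t}-J^\star\le\sum_\tau w_\tau\bigl(R_\tau-r(\ba_\tau)\bigr).
\]
By the Azuma--Hoeffding inequality, the right side exceeds $\theta/2$ with probability at most $e^{-\theta^2L/4}\le e^{-4n}$. There are at most $HL\le16^n$ pairs $(t,s_i)$, so (a) fails with probability at most $16^ne^{-4n}\le1/L$.

For (b), all credits are at most $h$ because $h_n$ increases with $n$. Every $x\in\mathcal X$ lies in $[\theta/2,1/2]$, and so $He^{-8xh}\le8^ne^{-64n}\le x/2$. Since $|\mathcal X|\le4n$, (b) fails with probability at most $4n/H=1/L$. This proves the claim.

Assume $E_n$ in Steps 3--5. Let $x\in\mathcal X$, and let $[t,t')\subseteq I$ consist of $x$-feasible rounds $\tau$ in which every aspiration is at least $m_\tau+y$. Combine (b) with \eqref{eq:average}, and use $h+1\le2\theta L$ and $\log(H/\delta)\le5n$. This gives
\begin{equation}\label{eq:drift}
m_{t'}-m_t\ge y\,\frac{t'-t}L-2\theta-\frac{10nM}{xL}.
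\end{equation}
By \eqref{eq:aspiration}, the choice $y=-\theta$ is always allowed.

\emph{Step 3: no block loses much.}
We show that, for $0\le k<4n$,
\begin{equation}\label{eq:safe}
D_{t'}\le D_t+20\zeta\qquad\text{whenever }u_k\le t\le t'\le u_{k+1}.
\end{equation}
The rounds in $[u_k,u_k+s)$ change $m$ by at most $2s/L$ in total. It therefore suffices to assume $t\ge u_k+s$ and prove
\[
m_{t'}\ge m_t-9\theta-\frac{20nM}{\theta L}.
\]
All players are in block $k$ throughout $[u_k+s,u_{k+1})$. Let $v$ be the last time in $[t,t']$ with $m_v\ge m_t-5\theta$. If $v=t'$, we are done. Otherwise, take any round $\tau\in[v+1,t')$. The differences $m_{i,\cdot}-m_\cdot$ are nonincreasing by \eqref{eq:average}, so
\[
m_{i,\tau}-\bar m_{i,\tau}\le m_{i,\tau}-m_{i,t}\le m_\tau-m_t<-5\theta
\]
for every player $i$. Hence all players are cautious in round $\tau$, and by (a) that round is $(\theta/2)$-feasible. Now \eqref{eq:drift} gives $m_{t'}\ge m_{v+1}-3\theta-20nM/(\theta L)$. Finally, $m_{v+1}\ge m_v-1/L\ge m_t-6\theta$. This proves \eqref{eq:safe}.

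\emph{Step 4: the gap follows the bonus.}
Let $n\le k<4n$ and $\varepsilon=\varepsilon_k\ge20\zeta$. We show that
\begin{equation}\label{eq:progress}
D_{u_k}\le4\varepsilon_k\quad\Longrightarrow\quad D_{u_{k+1}}\le\tfrac72\varepsilon_k=4\varepsilon_{k+1}.
\end{equation}
If $D_t\le2\varepsilon$ for some $t\in[u_k,u_{k+1}]$, then \eqref{eq:safe} gives $D_{u_{k+1}}\le3\varepsilon$. So assume that $D_t>2\varepsilon$ throughout this interval.

In each round $t\in[u_k,u_{k+1})\subseteq I$, every player is in block $k-1$ or block $k$. By \eqref{eq:close} and $\theta\le\varepsilon/20$,
\[
\lambda_{i,t}\le m_t+\theta+\tfrac87\varepsilon\le J^\star-\varepsilon/2 .
\]
These rounds are therefore $(\varepsilon/2)$-feasible, and $\varepsilon/2\in\mathcal X$. For $x=\varepsilon/2$, the last term of \eqref{eq:drift} is $20nM/(\varepsilon L)$. This is at most $\theta$, because $\varepsilon\ge20\zeta\ge20nM/(\theta L)$.

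First apply \eqref{eq:drift} with $y=-\theta$. Together with \eqref{eq:close}, it gives
\[
m_{i,t'}\ge m_{t'}\ge m_t-4\theta\ge m_{i,t}-5\theta
\qquad\text{for }u_k\le t\le t'\le u_{k+1}.
\]
Player $i$ resets its peak in round $u_k+s_i$, so it is ambitious throughout $[u_k+s_i,u_{k+1})$. We may therefore apply \eqref{eq:drift} again, now on $[u_k+s,u_{k+1})$ with $y=\varepsilon$. The preceding $s$ rounds lower $m$ by at most $s/L$, and $\varepsilon\le1$. Hence
\[
m_{u_{k+1}}-m_{u_k}\ge\varepsilon\Bigl(1-\frac sL\Bigr)-3\theta-\frac sL\ge\varepsilon-3\zeta\ge\frac\varepsilon2 .
\]
This proves \eqref{eq:progress}.

\emph{Step 5: one era.}
Let $k^\star$ be the smallest $k\ge n$ with $\varepsilon_k<20\zeta$. Since $\varepsilon_{4n}=(7/8)^{3n}\le2^{-n/2}\le\theta$, we have $k^\star\le4n$. At $k=n$ we have $D_{u_n}\le1\le4\varepsilon_n$, so induction with \eqref{eq:progress} gives $D_{u_{k^\star}}\le80\zeta$. Applying \eqref{eq:safe} to the at most $3n$ remaining blocks yields
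\begin{equation}\label{eq:end}
D_{t_{n+1}}\le140\,n\zeta .
\end{equation}
Also by \eqref{eq:safe}, the gap rises by at most $80n\zeta$ between any two times in $[t_n,t_{n+1}]$. Using \eqref{eq:average} and $s\le L\zeta$, we obtain
\begin{align}
\sum_{t=t_n}^{t_{n+1}-1}(J^\star-R_t)
&\le s+\sum_{t\in I}D_t+L\bigl(D_{t_{n+1}}-D_{t_n+s}\bigr)\notag\\
&\le H\bigl(D_{t_n}^++101\,n\zeta\bigr).\label{eq:era}
\end{align}

\emph{Step 6: summing over eras.}
Let era $n$ be regular. If era $n-1$ is also regular, then \eqref{eq:end} and $\Pr(E_{n-1}^c)\le\zeta_{n-1}$ give $\E D_{t_n}^+\le141\,n\zeta_{n-1}$. Otherwise $D_{t_n}^+\le1\le2\zeta_{n-1}$. In both cases $\E D_{t_n}^+\le282\,n\zeta_n$.

Outside $E_n$, which has probability at most $\zeta_n$, the left side of \eqref{eq:era} is at most $4nL_n$. The expected regret over $[t_n,t_{n+1})$ is therefore at most
\[
400\,n\cdot4nL_n\zeta_n\le6400\,n^{5/2}\bigl(L_n^\beta+ML_n^{1-\beta}+s\bigr).
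\]
If era $n$ is not regular, the left side exceeds the length of the era, so the same bound holds. Finally, $t_n\le T$ and $T\ge2$ imply $L_n\le T$, and hence $n\le\log_2T$. Regret is nondecreasing in the horizon, so summing over these eras proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
(i) The first round alone shows that $B\ge1/2$. Put
\[
K=\lfloor M/2\rfloor\ge M/3,\qquad \epsilon=\min\Bigl\{\frac14,\frac K{18B}\Bigr\}.
\]
Let $\nu$ have one player and two Bernoulli arms with means $1/2$ and $1/2-\epsilon$. Then $\RR_\nu(T)\le B$. Since $\epsilon\le1/4$,
\[
\kl(\tfrac12-\epsilon,\tfrac12+\epsilon)=2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le9\epsilon^2 .
\]
Apply Lemma~\ref{lem:hidden} with $\Delta=\epsilon$. Both instances have at most $M$ joint actions, so
\[
2W_T(M)\ge\frac{\epsilon T}4e^{-9\epsilon B/K}\ge\frac{\epsilon T}4e^{-1/2}.
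\]
Hence $W_T(M)\ge\epsilon T/14\ge\min\{T/56,\,MT/(756B)\}$. If the first term is the minimum, the claim follows. Otherwise we add the inequality $W_T(M)\ge B$ to $756\,W_T(M)\ge MT/B$.

(ii) Suppose that $\RR_\nu(T)\le C_0\log T$ for infinitely many $T$. Fix a joint action $\ba$ with gap $\Delta>0$ and a number $\epsilon\in(0,1-J^\star)$. Choose $K$ so large that
\[
\gamma'=1-\frac{C_0\,\kl(r(\ba),J^\star+\epsilon)}{K\Delta}>\max\{\gamma,0\}.
\]
For each of these horizons, Lemma~\ref{lem:hidden} provides $b\in[K]$ with
\[
\RR_{\nu_b}(T)\ge\tfrac14\min\{\Delta,\epsilon\}\,T^{\gamma'}-C_0\log T .
\]
The right side exceeds $T^\gamma$ for large $T$, and some value of $b$ occurs infinitely often.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:replay}}\label{app:replay}

\begin{proof}
For each slot $j$, generate in advance its joint action, which is uniform on $\A$, and an infinite i.i.d.\ sequence of rewards from that action. Let $Z_j$ be the infimum of the running averages of this sequence. The variables $Z_j$ are i.i.d., and $0\le Z_j\le J^\star$ almost surely by the law of large numbers. By Lemma~\ref{lem:walk}, $\Pr\{Z_j\ge J^\star-x\}\ge x/M$ for $x\in(0,1]$. The nondecreasing sequence $\Lambda_t=\max_{j\le B_t}Z_j$ therefore satisfies
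\begin{equation}\label{eq:tail}
\Pr\{\Lambda_t<J^\star-x\}\le(1-x/M)^{B_t},
\qquad
\E[J^\star-\Lambda_t]\le\frac M{B_t+1}.
\end{equation}
In a round $t$ that opens no slot, exactly $B_t$ slots exist, so the selected slot has average at least $\Lambda_t$.

Consider a slot used in rounds $\tau_1<\dots<\tau_l\le T$. If $l\ge2$, its average before the last use was at least $\Lambda_{\tau_l}$. Rewards are nonnegative, so for every $l\ge1$ its total reward is at least
\[
(l-1)\Lambda_{\tau_l}\ge\Lambda_{\tau_2}+\dots+\Lambda_{\tau_l}.
\]
Summing over the at most $B_T$ slots gives
\[
\sum_{t=1}^T(J^\star-R_t)\le B_T+\sum_{t=1}^T(J^\star-\Lambda_t).
\]
Taking expectations proves \eqref{eq:replay1}.

For \eqref{eq:replay2}, the rounds that open a slot cost at most $B_T$. By \eqref{eq:tail}, the rounds with $\Lambda_t<J^\star-\Delta/2$ cost at most $\sum_te^{-\Delta B_t/(2M)}$ in expectation. In any other round, a slot with gap $\Delta'\ge\Delta$ is selected only if its current average exceeds its mean by at least $\Delta'/2$. Each sample size precedes at most one selection of that slot. By Hoeffding's inequality, the expected number of such selections, given the slot's joint action, is at most $\sum_{l\ge1}e^{-l\Delta'^2/2}\le2/\Delta'^2$. Each slot thus contributes at most $2/\Delta$.
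\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sim} and Corollary~\ref{cor:order}}\label{app:sim}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
The rule has $\lceil4\log T\rceil$ slots for each pair $(N',K')$, and hence $Q=O(\log^3T)$ slots in total. For each slot, player $i$ privately draws $\sigma(i)$ uniformly from $[N']$. It also fixes a map $f_i:[K']\to\A_i$ that is onto whenever $K'\ge K_i$.

Every player keeps one copy of $\mathcal L_{N',K'}$ per slot and feeds it the rewards received in that slot. When the slot is selected and its copy proposes $y$, player $i$ plays $f_i(y_{\sigma(i)})$. A slot that has been used $u$ times with total reward $U$ has index $(U+\sqrt T)/u$, and an unused slot has index $+\infty$. Each round uses the slot of largest index, with ties broken in a fixed order. These computations depend only on the common rewards, so all players agree on the slot and on $y$.

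The evolution of a slot does not depend on when it is scheduled. We may therefore generate $T$ steps of every slot in advance, independently across slots. Call a slot of the pair in the hypothesis \emph{successful} if its map $\sigma$ is injective and the event in \eqref{eq:good} holds for it. The map is injective with probability at least $1-N^2/(2N')\ge1/2$, and the copy then faces a lift of $\nu$. So each such slot succeeds with probability at least $1/4$. All of them fail with probability at most $(3/4)^{4\log T}\le1/T$, which contributes at most $1$ to the regret.

After any number $u\ge1$ of uses, a successful slot has index at least
\[
J^\star-\frac G{\sqrt u}+\frac{\sqrt T}u\ge J^\star-\frac{G^2}{4\sqrt T}=:\Lambda .
\]
If a successful slot exists, the selected slot therefore always has index at least $\Lambda$. Considering its last use, a slot used $u\ge1$ times has total reward at least $(u-1)\Lambda-\sqrt T\ge u\Lambda-1-\sqrt T$. Summing over slots gives
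\[
\sum_{t=1}^T(J^\star-R_t)\le\frac{G^2\sqrt T}4+Q\bigl(1+\sqrt T\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
We use the following consequence of \cite[Theorem~3]{oful}. Consider a linear bandit with finitely many feature vectors in $[-1,1]^d$, a parameter in $[0,1]^d$, and rewards in $[0,1]$. The algorithm OFUL, with fixed tie-breaking, is deterministic. With probability at least $3/4$, its pseudo-regret after $u$ rounds is $O(d\sqrt u\log(2du))$ for all $u$ simultaneously.

On $[K']^{N'}$, the sums of functions of at most $q$ coordinates form a linear space of dimension $d\le(N'K')^q$. This space contains the mean reward of every lift of $\nu$. Choose $d$ points that maximize the absolute determinant of the evaluation matrix of some basis. By Cramer's rule, the interpolation basis at these points takes values in $[-1,1]$. The coefficients of the mean reward in that basis are its values at the points, which lie in $[0,1]$. Let $\mathcal L_{N',K'}$ be OFUL with these features.

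Now let $N'$ and $K'$ be the smallest powers of two with $N'\ge N^2$ and $K'\ge K_{\max}$. Then $d\le(4N^2K_{\max})^q$. If this bound exceeds $T$, the corollary is trivial. Otherwise $N',K',d\le T$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $3/4$ the realized regret exceeds the pseudo-regret by at most $\sqrt{u\log(4T)/2}$ for all $u\le T$. Hence \eqref{eq:good} holds with $G=O(d\log T)$, and Theorem~\ref{thm:sim} applies.
\end{proof}

\end{document}
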